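\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\B}{\mathbb{B}}

\title{A Short Proof of the Efficiency Loss Formula for\\
$n$-Dimensional Randomized Binary Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized response protects respondents at the price of a larger sample.
For responses whose $n$ bits are flipped independently with a common
probability, Vinterbo determined this price exactly, using the covariance
matrix of the estimator and the algebra of Kronecker products. We give a
shorter proof that needs neither. Each response is replaced by an explicit
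vector whose mean is the unknown distribution and whose length does not
depend on the response. The first property gives the inverse of the
randomizer's matrix, and the second gives the mean squared error and the
loss in effective sample size. The tradeoff with differential privacy
follows in a few lines. We also give a complete proof, with smaller
constants, of an approximation bound for the loss that was previously only
sketched.
\end{abstract}

\section{Introduction}

In a randomized response survey (Warner 1965), participants perturb their
own answers before handing them over. No single answer can then be taken at
face value, but a surveyor who knows how the perturbation works can still
estimate the distribution of the true answers.

Suppose, for example, that each participant holds one bit, drawn from a
distribution $\pi=(p_0,p_1)$, and reports it truthfully with probability
$3/4$. On receiving a report, the surveyor gives weight $3/2$ to the
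reported value and weight $-1/2$ to the other value. On average the true
value receives weight $1$ and the false value weight $0$, so the vector of
weights has mean $\pi$. Whichever value is reported, this vector has squared
length $5/2$. The variances of its coordinates therefore sum to
$5/2-\|\pi\|^2$.

Vinterbo (2018) analyzed the corresponding problem for $n$ possibly
dependent bits, and found closed forms for the estimator, its error, and the
factor by which randomization increases the required number of
participants. We show that the example already contains the whole proof. To
pass from one bit to $n$ bits, it is enough to multiply the weights.

\subsection{Contributions in Detail}

The original proof starts from the covariance matrix of a multinomial
distribution and transforms it by $C^{-1}$, where $C$ is the
$2^n\times2^n$ matrix of the randomizer. It finds $C^{-1}$ by the inverse
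rule for Kronecker products, rearranges the trace of the covariance matrix
so that $C^{-2}$ appears, and computes $C^{-2}$ by the mixed product rule. A
separate proposition shows that this matrix has a constant diagonal, and an
identity for Hadamard products then evaluates the trace.

We reach the same constant without these steps. It is the squared length of
the weight vector of a single response, and is found by expanding the $n$th
power of a binomial. The one-bit calculation that shows the weights to be
unbiased also identifies $C^{-1}$. We provide

\begin{itemize}
\item a self-contained proof of the formulas for $C$, $C^{-1}$, the
  estimation error, and the loss (Theorem~\ref{thm:main}, which comprises
  Vinterbo's Theorem~4.4, Corollary~1, Lemma~4.5, and Theorem~4.6),
\item a complete proof of a sharper form of Vinterbo's Proposition~4.7 on
  approximating the loss (Proposition~\ref{prop:approx}), and
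\item a direct derivation of the privacy tradeoff (Theorem~\ref{thm:dp},
  which is Vinterbo's Theorem~4.9).
\end{itemize}

The first item is our main purpose and does not depend on the other two.

\section{Related Work}

The randomizers considered here include bitwise applications of Warner's
device and of the unrelated question device (Greenberg et al.\ 1969) with a
fair coin. The description of independent randomization by Kronecker
products is due to Bourke (1982). Theorems~\ref{thm:main} and~\ref{thm:dp}
are due to Vinterbo (2018), whose proofs are the only earlier ones we know
of. More recently, Ruiz (2026) obtained explicit inverses for attributes
with more than two values. That work also uses the Kronecker inverse rule,
and leaves sampling error aside.

Both ingredients of our argument have precedents. Multiplying independently
debiased bits is a standard way to count subgraphs under local privacy (Eden
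et al.\ 2023). In work on readout errors of quantum devices, Bravyi et al.\
(2020, Lemma~1 and equation~(6)) write the inverse matrix estimator as an
average of products of one-bit terms. They bound the standard deviation for
a single observable by means of the $\ell_1$ norms of the columns of the
inverse, while we use the $\ell_2$ norms and get an equality.

Errors of the form ``a constant minus the squared norm of the parameter''
are known in linear quantum state tomography (Scott 2006; Zhu and Englert
2011, equations~(5), (16), and~(17)). They arise there for the same reason
as here: every outcome is assigned an estimate of the same norm. Our
contribution is to notice that these two familiar ideas together replace the
matrix analysis of Vinterbo's randomizers.

\section{Randomizing Mechanisms}

\subsection{Bit Strings and Samples}

Let $\B=\{0,1\}$ and $n\ge1$. Vectors and matrices are indexed by $\B^n$,
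the norm $\|\cdot\|$ is Euclidean, and $|x\oplus r|$ counts the positions in
which the strings $x$ and $r$ differ. The true answers $X_1,\dots,X_m$ are
independent draws from a distribution $\pi=(p_x)_{x\in\B^n}$. Nothing is
assumed about the dependence between the bits of one answer. We write
\[
s=\|\pi\|^2=\sum_x p_x^2 .
\]
For a random vector $V$, the quantity $\Tr(\cov(V))$ is the sum of the
variances of its coordinates. If $V$ is an unbiased estimator of $\pi$, this
is its mean squared error $\E\|V-\pi\|^2$.

\subsection{Estimators and Loss}

A randomizer $M:\B^n\to\B^n$ has the matrix $C$ with entries
$C_{r,x}=P(M(x)=r)$. The surveyor sees the responses $R_j=M(X_j)$, each
produced with fresh randomness. Let $Y$ be their histogram. If $C$ is
invertible, the estimator under study is
\[
\hat\pi=m^{-1}C^{-1}Y .
\]
In words, $\hat\pi$ is the average of the columns of $C^{-1}$ indexed by
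$R_1,\dots,R_m$. Without randomization it is the empirical distribution
$\hat\pi^*$ of the true answers. The \emph{loss} is
\[
L=\frac{\Tr(\cov(\hat\pi))}{\Tr(\cov(\hat\pi^*))}.
\]

\section{Bitwise Independent Randomizers}

\subsection{Iterated Bisymmetric Randomizers}

An \emph{iterated bisymmetric randomizer} with parameter $a\in[0,1]$ keeps
each bit with probability $a$ and flips it otherwise, independently of the
other bits. For real $t$, let $C_t(n)$ be the $n$th Kronecker power of
$\left(\begin{smallmatrix}t&1-t\\1-t&t\end{smallmatrix}\right)$. We use only
what this means entry by entry: the entry at $(r,x)$ is a product with a
factor $t$ for each position where $r$ and $x$ agree, and a factor $1-t$ for
each position where they differ.

\begin{theorem}[Vinterbo 2018]\label{thm:main}
The iterated bisymmetric randomizer with parameter $a$ has matrix
$C=C_a(n)$, with entries $C_{r,x}=a^{n-d}(1-a)^d$ for $d=|x\oplus r|$.
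Suppose $a\ne1/2$, and put
\[
b=\frac{a}{2a-1},\qquad
c=\bigl(b^2+(1-b)^2\bigr)^n=\left(\frac{a^2+(1-a)^2}{(2a-1)^2}\right)^n .
\]
\begin{enumerate}
\item[(a)] The matrix $C$ is invertible and $C^{-1}=C_b(n)$. That is,
\[
(C^{-1})_{x,r}=\frac{a^{n-d}(a-1)^d}{(2a-1)^n}.
\]
\item[(b)] The estimator $\hat\pi$ is unbiased, and
$\Tr(\cov(\hat\pi))=(c-s)/m$.
\item[(c)] If $s<1$, then $L=f_L(s)\ge f_L(2^{-n})$, where
$f_L(u)=(c-u)/(1-u)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. By (b) and (c), a randomized
sample of size at least $Lm$ gives a mean squared error no larger than an
unrandomized sample of size $m$ does.

Since $s$ is unknown in practice, Vinterbo proposes replacing it by its mean
over all distributions. Let $N=2^n$. If $\pi$ is drawn uniformly from the
simplex of distributions on $N$ points, then $S=\|\pi\|^2$ has the moments
(Moran 1947)
\begin{equation}\label{eq:moran}
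\mu=\E S=\frac{2}{N+1},\qquad
\Var S=\frac{4(N-1)}{(N+1)^2(N+2)(N+3)} .
\end{equation}

\begin{proposition}\label{prop:approx}
For $n\ge2$, $a\neq1/2$, and $\pi$ uniform on the simplex,
\[
1\le\frac{\E f_L(S)}{f_L(\mu)}\le1+\delta(n),\qquad
\delta(n)=\frac{8}{(N+1)(N+2)(N+3)}+\frac{N\,2^{2-N}}{N-2}.
\]
In particular, $\delta(n)=O(2^{-3n})$, $\delta(3)<0.029$, and
$\delta(4)<0.0015$.
\end{proposition}

The corresponding constants in Vinterbo (2018) are $0.2386$ and $0.0029$.
The bound is stated there as holding with probability at least $0.99$. The
ratio is not random, so this qualification can be dropped.

\subsection{Privacy Considerations}

Let $\alpha>0$, and let $k\in\{1,\dots,n\}$ be the largest number of bits in
which two permitted inputs differ. A randomizer $M$ is
$\alpha$-differentially private (Dwork et al.\ 2006) if
$P(M(x)=r)\le e^{\alpha}P(M(x')=r)$ for all outputs $r$ and all permitted
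inputs $x,x'$.

Suppose that an iterated bisymmetric randomizer with $a\ne1/2$ has this
property. Then $0<a<1$, since otherwise the output determines the input. Let
$\rho>1$ be the larger of $a/(1-a)$ and its reciprocal. If $x$ and $x'$
differ in $k$ bits, they produce the output $x$ with probabilities $a^n$ and
$a^{n-k}(1-a)^k$. Hence $\rho\le e^{\alpha/k}$. On the other hand,
\[
c^{1/n}=\frac{\rho^2+1}{(\rho-1)^2}
       =1+\frac{2}{\rho-1}+\frac{2}{(\rho-1)^2}
\]
decreases in $\rho$. Together with Theorem~\ref{thm:main}(c), this gives the
tradeoff.

\begin{theorem}[Vinterbo 2018]\label{thm:dp}
With $k$ as above, every $\alpha$-differentially private iterated
bisymmetric randomizer with $a\ne1/2$ satisfies
\[
c\ge c_\alpha=\left(\frac{e^{2\alpha/k}+1}{(e^{\alpha/k}-1)^2}\right)^n,
\qquad\text{and}\qquad
L\ge\frac{c_\alpha-s}{1-s}\quad\text{if } s<1 .
\]
\end{theorem}

\section{Case Studies}

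\subsection{The Unrelated Question Device}

If each answer is replaced by a fair coin flip with probability $p<1$, then
$a=1-p/2$. For $p=1/2$ we recover the weights $b=3/2$ and $1-b=-1/2$ of the
introduction. With $n=2$, each column of $C^{-1}$ is then a permutation of
$\frac14(9,-3,-3,1)$, which has squared length $c=25/4$. For Vinterbo's
example $\pi=(0.05,0.15,0.3,0.5)$, we get $s=0.365$ and $L\approx9.27$,
compared with the approximation $f_L(2/5)=9.75$.

\subsection{Asymmetric Devices}

Some settings of Rappor (Erlingsson, Pihur, and Korolova 2014) keep the bit
values $0$ and $1$ with different probabilities $a_0$ and $a_1$. If
$\Delta=a_0+a_1-1\ne0$, the inverse of the one-bit matrix has the columns
$(a_1,a_0-1)/\Delta$ and $(a_1-1,a_0)/\Delta$. Their squared lengths differ
by $2(a_1-a_0)/\Delta^2$. Bisymmetry is thus exactly the condition under
which the length does not depend on the response.

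\section{Conclusion}

For an iterated bisymmetric randomizer, the estimator is an average of
independent vectors that have mean $\pi$ and lie on a sphere of squared
radius $c$ about the origin. Without randomization, the same holds with the
unit sphere. The loss $(c-s)/(1-s)$ compares these two cases, and it is
exponential in $n$ because squared lengths multiply across bits.

\section{References}

Bourke, Patrick D. 1982. ``Randomized Response Multivariate Designs for
Categorical Data.'' \emph{Communications in Statistics -- Theory and
Methods} 11 (25): 2889--2901.

Bravyi, Sergey, Sarah Sheldon, Abhinav Kandala, David C. McKay, and Jay M.
Gambetta. 2020. ``Mitigating Measurement Errors in Multi-Qubit
Experiments.'' arXiv:2006.14044.

Dwork, Cynthia, Frank McSherry, Kobbi Nissim, and Adam Smith. 2006.
``Calibrating Noise to Sensitivity in Private Data Analysis.'' In
\emph{Theory of Cryptography Conference}.

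Eden, Talya, Quanquan C. Liu, Sofya Raskhodnikova, and Adam Smith. 2023.
``Triangle Counting with Local Edge Differential Privacy.'' In
\emph{International Colloquium on Automata, Languages, and Programming}.

Erlingsson, \'Ulfar, Vasyl Pihur, and Aleksandra Korolova. 2014. ``RAPPOR:
Randomized Aggregatable Privacy-Preserving Ordinal Response.'' In \emph{ACM
Conference on Computer and Communications Security}, 1054--67.

Greenberg, Bernard G., Abdel-Latif A. Abul-Ela, Walt R. Simmons, and Daniel
G. Horvitz. 1969. ``The Unrelated Question Randomized Response Model:
Theoretical Framework.'' \emph{Journal of the American Statistical
Association} 64 (326): 520--39.

Moran, P. A. P. 1947. ``The Random Division of an Interval.''
\emph{Supplement to the Journal of the Royal Statistical Society} 9 (1):
92--98.

Ruiz, Nicolas. 2026. ``$\lambda$-Randomization: Multi-Dimensional Randomized
Response Made Easy.'' arXiv:2603.05261.

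Scott, A. J. 2006. ``Tight Informationally Complete Quantum Measurements.''
arXiv:quant-ph/0604049.

Vinterbo, Staal A. 2018. ``A Simple Algorithm for Estimating Distribution
Parameters from $n$-Dimensional Randomized Binary Responses.'' In
\emph{Information Security (ISC 2018)}. arXiv:1803.03981. Results are cited
by their numbers in the arXiv version.

Warner, Stanley L. 1965. ``Randomized Response: A Survey Technique for
Eliminating Evasive Answer Bias.'' \emph{Journal of the American Statistical
Association} 60 (309): 63--69.

Zhu, Huangjun, and Berthold-Georg Englert. 2011. ``Quantum State Tomography
with Joint SIC POMs and Product SIC POMs.'' arXiv:1105.4561.

\appendix
\section{Proofs}\label{sec:proofs}

For $a\ne1/2$ and a response $r$, define the weight vector $z(r)$ by
\[
z_x(r)=\prod_{i=1}^n
\begin{cases}
b&\text{if }x_i=r_i,\\
1-b&\text{if }x_i\ne r_i.
\end{cases}
\]
This is column $r$ of $C_b(n)$.

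\subsubsection*{Observation 1:}

\emph{For all strings $x$, $y$, and $r$,}
\[
\text{(i)}\quad \E\,z_x(M(y))=
\begin{cases}1&\text{if }x=y,\\0&\text{if }x\ne y,\end{cases}
\qquad\qquad
\text{(ii)}\quad\|z(r)\|^2=c .
\]

For (i), the factors of $z_x(M(y))$ are independent. Since $b=a/(2a-1)$, the
$i$th factor has mean
\[
ab+(1-a)(1-b)=1\ \text{ if }x_i=y_i,\qquad
(1-a)b+a(1-b)=0\ \text{ if }x_i\ne y_i .
\]
For (ii), the numbers $z_x(r)^2$ are the $2^n$ terms obtained by multiplying
out $(b^2+(1-b)^2)^n$. \qed

\subsubsection*{Proof of Theorem \ref{thm:main}:}

To turn $x$ into $r$, the randomizer must flip $d$ specified bits and keep
the rest. This has probability $a^{n-d}(1-a)^d$, so $C=C_a(n)$.

(a) The expectation in (i) is $\sum_r z_x(r)\,C_{r,y}$. Thus (i) says that
$C_b(n)\,C=I$.

(b) By (a), $\hat\pi$ is the average of $m$ independent copies of
$Z=z(R_1)$. By (i), $\E Z_x=P(X_1=x)=p_x$, so $\hat\pi$ is unbiased.
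By (ii),
\[
\sum_x\Var\hat\pi_x=\frac1m\sum_x\bigl(\E Z_x^2-p_x^2\bigr)=\frac{c-s}{m}.
\]

(c) The estimator $\hat\pi^*$ is the case $a=1$ of (b), in which $c=1$.
Dividing, we get
\[
L=\frac{c-s}{1-s}=1+\frac{c-1}{1-s}.
\]
Here $c\ge1$, because $a^2+(1-a)^2=(2a-1)^2+2a(1-a)$. Also $s\ge2^{-n}$ by
the Cauchy--Schwarz inequality. Hence $L\ge f_L(2^{-n})$. \qed

\subsubsection*{Proof of Proposition \ref{prop:approx}:}

Almost surely $S<1$, and then
\[
\frac{1-\mu}{1-S}=1+\frac{S-\mu}{1-\mu}+T,\qquad
T=\frac{(S-\mu)^2}{(1-\mu)(1-S)}\ge0 .
\]
The middle term has mean zero, so
\[
\E f_L(S)=1+\frac{c-1}{1-\mu}\,(1+\E T).
\]
As $c\ge1$, this lies between $f_L(\mu)$ and $(1+\E T)f_L(\mu)$. It remains
to show that $\E T\le\delta(n)$.

Write $u_+=\max(u,0)$. Since $S\le\max_x p_x$,
\[
\frac1{1-S}\le2+\sum_x\Bigl(\frac1{1-p_x}-2\Bigr)_+ .
\]
Since $\mu\le1/2$, we also have $(S-\mu)^2\le(1-\mu)^2\le1-\mu$. Therefore
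\[
T\le\frac{2(S-\mu)^2}{1-\mu}+\sum_x\Bigl(\frac1{1-p_x}-2\Bigr)_+ .
\]
For $t\ge1$, the part of the simplex where $p_x\ge1-1/t$ is a copy of the
simplex scaled by $1/t$. The dimension is $N-1$, so
$P(1/(1-p_x)\ge t)=t^{1-N}$. Using \eqref{eq:moran}, we conclude that
\[
\E T\le\frac{2\Var S}{1-\mu}+N\int_2^\infty t^{1-N}\,dt=\delta(n).
\]
The first term of $\delta(n)$ is less than $8N^{-3}$, and the second is
exponentially small in $N$. Finally,
$\delta(3)=\frac{8}{990}+\frac1{48}<0.029$ and
$\delta(4)=\frac{8}{5814}+\frac1{14336}<0.0015$. \qed

\end{document}
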